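# One half is the optimal approximation ratio for prior-whitened A-optimal sensor placement with averaged linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $r_s$ out of $d_s$ sensors for a nonlinear Bayesian inverse problem. The criterion is $\mathbb E\sum_j\phi(\lambda_j)$, where $\lambda_j$ are the eigenvalues of the prior-preconditioned Gauss–Newton Hessian. We assume that the noise is independent between sensors and that the average is over linearization points that do not depend on the design. For the prior-whitened A-optimality criterion $\phi(\lambda)=\lambda/(1+\lambda)$, the swapping greedy algorithm can return little more than a fraction $1/r_s$ of the optimum. We give a randomized polynomial-time algorithm whose expected ratio is $(1-\varepsilon)/2$ at every noise level and parameter dimension, and we prove that the ratio $1/2+\varepsilon$ is NP-hard. If $\beta r_s$ sensors are allowed, for a fixed integer $\beta$, the threshold is exactly $\beta/(1+\beta)$. The algorithm also attains $(1-\varepsilon)/3$ for every continuous, nondecreasing, concave $\phi$ with $\phi(0)=0$.

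## 1. Introduction

Bayesian optimal experimental design (OED) for models governed by partial differential equations (PDEs) involves two computational tasks: evaluating a design criterion, and searching over designs. Go and Chen [1] made the first task inexpensive by training a derivative-informed neural operator (DINO) for the parameter-to-observable map and its Jacobian. For the second, they modify the swapping greedy algorithm of Wu, Chen, and Ghattas [2]. Their analysis controls the error in the criterion at a given design. It leaves open how far the selected design can be from the best one.

We answer this question for linearization points that are independent of the design. The criteria in [1] are built from the eigenvalues $\lambda_j$ of a prior-preconditioned Hessian. In our setting the D-criterion $\mathbb E\sum_j\log(1+\lambda_j)$ is submodular and classical theory applies. Our main subject is the simplified A-criterion of [1, Section 3.3],

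$$\mathbb E\sum_j\frac{\lambda_j}{1+\lambda_j}.$$

It measures the variance reduction in prior-whitened coordinates. In remote sensing it is called the degrees of freedom for signal [3].

Three difficulties arise: (1) the criterion is not submodular, and the known greedy guarantees vanish with the noise; (2) the usual concave relaxation can overestimate the optimum by a factor approaching $d_s/r_s$, because a small fractional weight on a very accurate sensor collects almost its whole value; and (3) one design must serve many different Jacobians at once.

**Contributions.** Under independent sensor noise and design-independent linearization points, we prove the following.

1. A randomized algorithm using $b$ sensors attains, in expectation, the fraction $(1-\varepsilon)\,b/(b+r_s)$ of the best A-criterion value with $r_s$ sensors (Theorem 1). For $b=r_s$ it costs as much as $O(\varepsilon^{-2}\log d_s)$ swapping loops. For a general nondecreasing concave spectral criterion, the fraction is $(1-\varepsilon)\,b/(b+2r_s)$.
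2. If the sensors are scalar and the optimal A-criterion value is at least $\gamma r_s$, then $O(\gamma^{-1}\varepsilon^{-2}\log d_s)$ Jacobian evaluations suffice in total.
3. With $\beta r_s$ sensors, exceeding the fraction $\beta/(1+\beta)$ by a constant is NP-hard (Theorem 2). This holds for scalar sensors in a fixed parameter dimension, with polynomially many linearization points.

Thus the threshold for the A-criterion is $1/2$, strictly below the threshold $1-1/e$ for the D-criterion. To reach a fraction $1-\varepsilon$ of the optimum in polynomial time, the D-criterion needs only about $r_s\log(1/\varepsilon)$ sensors. The A-criterion needs order $r_s/\varepsilon$ in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Related work.** Greedy guarantees for the D-criterion follow from submodularity [4, 5]. Friedland and Gaubert [6] prove submodularity of spectral sums when $\phi'$ is operator antitone, which excludes $\lambda/(1+\lambda)$. The closest guarantees for Bayesian A-optimality are those of Bian et al. [7] and Chamon and Ribeiro [8], and they deteriorate as the signal-to-noise ratio grows. Sign conditions on the precision matrix can restore submodularity for coordinate measurements [9]. Exchange and sampling methods [10, 11] bound the remaining variance for a single linear model when the budget exceeds the dimension or an effective dimension. It was observed in [10] that long measurement vectors can trap local search. For the averaged criterion, we know of no earlier ratio independent of both noise and budget.

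Our algorithm combines several existing ideas. Ridge leverage scores [12] divide the criterion among the selected sensors. Leverage scores also initialize the search in [2]. The factor two arises as in Vetta's utility games [13] and their no-regret extension [14]. Repeated sampling and reweighting with a leave-one-out bound goes back to Clarkson [15]. Our hardness proof starts from label cover, in the spirit of Feige's bound for maximum coverage [16], and uses tuples of vertices as in Moshkovitz's fortification [17]. Its new ingredient is a family of noncommuting Hessians for which the criterion rewards linear *dependence* among the sensors.

Section 2 states the problem and Section 3 presents the algorithm. Section 4 proves the guarantee, Section 5 proves hardness, and Section 6 concludes.

## 2. Problem statement

### 2.1. Bayesian inverse problem

Let $m\in\mathbb R^{d_m}$ have a Gaussian prior with covariance $\Gamma_{\rm prior}$. Sensor $i\in\{1,\dots,d_s\}$ records $y_i=F_i(m)+\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,\Gamma_i)$. The record may be a vector, such as a time series. For a set $S$ of sensors, define

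$$J_i(m)=\Gamma_i^{-1/2}\,\nabla F_i(m)\,\Gamma_{\rm prior}^{1/2},\qquad H_i=J_i^TJ_i,\qquad H_S=\sum_{i\in S}H_i .$$

For independent noise, $H_S(m)$ is the prior-preconditioned Gauss–Newton Hessian at $m$. We call a sensor *scalar* if $J_i$ has one row.

### 2.2. Bayesian optimal experimental design

Given a distribution $\rho$ of linearization points, let

$$\Psi(S)=\mathbb E_{m\sim\rho}\operatorname{tr}\phi(H_S(m)),\qquad \mathrm{OPT}=\max_{|S|=r_s}\Psi(S).\tag{1}$$

The A-criterion corresponds to $\phi_A(x)=x/(1+x)$. In a *finite instance*, $\rho$ is uniform on $N_s$ points and the matrices $H_i(m)$ are given with rational entries.

**Assumption 1.**

- A1. The noise is independent between sensors, $\rho$ does not depend on $S$, and $0<\mathrm{OPT}<\infty$.
- A2. The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and concave, with $\phi(0)=0$.

By monotonicity of eigenvalues, $\Psi$ is then nondecreasing under inclusion.

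**Remark 1.** A1 covers linearization at prior samples, as in [2]. It also covers linearization at posterior samples, since averaging the posterior over the data returns the prior for every design. In [1] the linearization point is the maximum a posteriori (MAP) point, which depends on the design. Section 4.3 transfers our guarantee to that case with an additional error term.

### 2.3. Computational challenges

Algorithm 1 of [1] builds a design greedily. It then repeatedly replaces each selected sensor by the best unselected one.

**Proposition 1.** *For every $r_s\ge2$ and $\varepsilon>0$, there is a finite instance of the A-criterion with scalar sensors and $N_s=2$ on which this algorithm returns a value of at most $(1/r_s+\varepsilon)\,\mathrm{OPT}$. This holds for any number of loops, whether or not non-improving swaps are accepted.*

*Proof.* Use $2r_s$ decoys and $r_s$ good sensors. At the first point, every decoy has row $Le_0$, and good sensor $i\ge1$ has row $L^3e_0+Le_i$. At the second point, decoy $j\ge1$ has row $\eta e_j$, and the good sensors have row zero. Put $\delta=\phi_A(\eta^2)$.

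A set of $n$ decoys, $1\le n\le r_s$, has $2\Psi=\phi_A(nL^2)+n\delta$. Now take $n-1$ decoys and one good sensor. At the first point their Hessian acts on a plane, where its determinant is $(n-1)L^4$ and its larger eigenvalue is at least $L^6$. Hence

$$2\Psi\le1+r_sL^{-2}+(n-1)\delta .$$

For large $L$, every greedy step and every swap therefore prefers a decoy, and the result satisfies $2\Psi\le1+r_s\delta$. The good sensors together have $2\Psi\ge r_s\phi_A(L^2)$. Choose $\eta$ small and then $L$ large. ∎

In this example, the increment of the criterion does not reveal the value of a good sensor. We therefore rank sensors by another quantity.

## 3. Bayesian OED with leverage score reweighting

### 3.1. Leverage scores for a spectral criterion

Choose a function

$$\tilde\phi(x)=c_0x+\int_{(0,\infty)}\frac{x}{s+x}\,d\nu(s)\qquad\text{such that}\qquad \phi\le\tilde\phi\le\kappa\phi,\tag{2}$$

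where $c_0\ge0$ and $\nu$ is a positive measure.

If $\phi$ itself has this integral form, which under A2 means that it is operator monotone, we take $\kappa=1$. Examples are $\phi_A$, $\log(1+x)$, and $1-(1+x)^{-p}$ for $0<p\le1$.

Under A2 we can always take $\kappa=2$. Indeed, $\phi(x)=c_0x+\int\min(x,s)\,d\mu(s)$, where $c_0=\phi'(\infty)$ and $\mu$ is the measure $-\phi''$. Since

$$\min(x,s)\le\frac{2sx}{s+x}\le2\min(x,s),$$

the choice $d\nu=2s\,d\mu$ satisfies (2).

For $i\notin S$, define the *score*

$$p_i(S,m)=c_0\operatorname{tr}H_i+\int\operatorname{tr}\!\big[H_i\,(sI+H_S+H_i)^{-1}\big]\,d\nu(s),\tag{3}$$

with all matrices evaluated at $m$. Set $p_i(S,m)=0$ for $i\in S$, and let $\bar p_i(S)=\mathbb E_{m\sim\rho}\,p_i(S,m)$.

For the A-criterion and a scalar sensor $i\notin S$, the score is

$$p_i(S,m)=\frac{\tau_i}{1+\tau_i},\qquad \tau_i=J_i(I+H_S)^{-1}J_i^T.$$

Here $\tau_i$ is the linearized posterior variance of $F_i$ divided by the noise variance. By comparison, the increment of the criterion is $J_i(I+H_S)^{-2}J_i^T/(1+\tau_i)$.

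### 3.2. Reweighting algorithm

**Algorithm 1.** *Input:* a number of sensors $b\ge1$, a tolerance $\varepsilon\in(0,1)$, a number of rounds $T$, and an upper bound $G$ on the scores used in step 2(c).

1. Set $w_i=1$ for all $i$.
2. For $t=1,\dots,T$:
   - (a) Draw $i_1,\dots,i_b$ independently from the distribution $x^t=w/\sum_iw_i$.
   - (b) Form the sets $S_t=\{i_1,\dots,i_b\}$ and $R_t=\{i_1,\dots,i_{b-1}\}$, discarding repetitions.
   - (c) For all $i$, compute $q_i^t=\bar p_i(R_t)$ (*averaged scores*). Alternatively, draw a fresh $m_t\sim\rho$ and compute $q_i^t=p_i(R_t,m_t)$ (*sampled scores*).
   - (d) Update $w_i\leftarrow w_i\,\big(1+\varepsilon q_i^t/(2G)\big)$.
3. Pick one of $S_1,\dots,S_T$ uniformly at random, enlarge it arbitrarily to $\min(b,d_s)$ sensors, and return it as $\hat S$.

Returning the best $S_t$, or applying improving swaps afterwards, can only increase the value.

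### 3.3. Computational complexity

A round with averaged scores evaluates $d_s$ scores. For the A-criterion, each costs about as much as one evaluation of $\Psi$. Theorem 1 requires $O(\varepsilon^{-2}r_s\log d_s)$ rounds, while a single swapping loop makes about $r_sd_s$ evaluations. On a finite instance of the A-criterion, all scores and weights are rational numbers of polynomial length, so the running time is polynomial. For other criteria, the cost includes the evaluation of (3).

A round with sampled scores needs the Jacobian at one point. For scalar sensors, this takes one state solve and at most $d_s$ linearized solves, or one evaluation of a DINO Jacobian.

## 4. Approximation analysis

### 4.1. Bounds for the scores

**Lemma 1.** *Under Assumption 1 and (2), the following hold for all sets $S$ and $O$:*

$$\sum_{i\in S}\bar p_i(S\setminus\{i\})\le\kappa\,\Psi(S),\tag{4}$$

$$\Psi(O)\le\Psi(S)+\sum_{i\in O}\bar p_i(S).\tag{5}$$

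*Moreover, $0\le p_i(S,m)\le\kappa\operatorname{tr}\phi(H_i(m))$.*

*Proof.* It suffices to argue at a fixed $m$. Summing (3) gives

$$\sum_{i\in S}p_i(S\setminus\{i\},m)=\operatorname{tr}\tilde\phi(H_S),$$

which proves (4). Matrix inversion reverses the semidefinite order, so $0\le p_i(S,m)\le p_i(\emptyset,m)=\operatorname{tr}\tilde\phi(H_i)$. This proves the last claim.

For (5), put $A=H_S$, $B=H_{O\setminus S}$, and $C=A+B$. Restrict all matrices to the range of $C$. Let $X=C^{-1/2}AC^{-1/2}$, so that $0\preceq X\preceq I$ and $I-X=C^{-1/2}BC^{-1/2}$. Since $H_O\preceq C$,

$$\operatorname{tr}\phi(H_O)\le\operatorname{tr}\phi(C)=\operatorname{tr}[X\phi(C)]+\operatorname{tr}[(I-X)\phi(C)].$$

We bound the first term by Jensen's trace inequality [18], whose proof we recall. The matrix $X^{1/2}CX^{1/2}$ has the same eigenvalues as $A$. Let $u_j$ be its orthonormal eigenvectors and put $v_j=X^{1/2}u_j$. The spectral measure of $C$ at $v_j$ has mass $\|v_j\|^2\le1$. Place the missing mass at zero and apply the scalar Jensen inequality. This gives

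$$\operatorname{tr}[X\phi(C)]=\sum_jv_j^T\phi(C)v_j\le\sum_j\phi(v_j^TCv_j)=\operatorname{tr}\phi(A).$$

The second term is at most

$$\operatorname{tr}[(I-X)\tilde\phi(C)]=\sum_{i\in O\setminus S}\Big(c_0\operatorname{tr}H_i+\int\operatorname{tr}\big[H_i(sI+C)^{-1}\big]\,d\nu(s)\Big).$$

Each summand is at most $p_i(S,m)$, because $C\succeq H_S+H_i$. ∎

### 4.2. Approximation ratio of the algorithm

**Theorem 1.** *Under Assumption 1 and (2), Algorithm 1 satisfies*

$$\mathbb E\,\Psi(\hat S)\ge\frac{b}{b+\kappa r_s}\Big[\Big(1-\frac\varepsilon2\Big)\mathrm{OPT}-\frac{2r_sG\log d_s}{\varepsilon T}\Big].\tag{6}$$

*In particular,*

$$\mathbb E\,\Psi(\hat S)\ge(1-\varepsilon)\,\frac{b}{b+\kappa r_s}\,\mathrm{OPT}$$

*in each of the following cases.*

*(a) Averaged scores are used, $G=\kappa\max_i\Psi(\{i\})$, and $T\ge4\kappa\,\varepsilon^{-2}r_s\log d_s$.*

*(b) Sampled scores are used, the sensors are scalar, $\phi\le1$, $G=\kappa$, and $T\ge4\kappa\,\varepsilon^{-2}(r_s/\mathrm{OPT})\log d_s$.*

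*Proof.* Put $\eta=\varepsilon/2$. We begin with the standard estimate for multiplicative weights [19]. Round $t$ multiplies $\sum_iw_i$ by $1+\eta\langle x^t,q^t\rangle/G$. Also, $(1-\eta)z\le\log(1+z)\le z$ for $0\le z\le\eta$. Comparing the final $w_i$ with the final total weight gives, for every $i$,

$$\sum_t\langle x^t,q^t\rangle\ge(1-\eta)\sum_tq_i^t-\frac{G\log d_s}{\eta}.\tag{7}$$

Condition on the rounds before $t$. The index $i_b$ has law $x^t$ and is independent of $R_t$ and $m_t$. By exchangeability of $i_1,\dots,i_b$, both versions of the algorithm satisfy

$$\mathbb E\langle x^t,q^t\rangle=\mathbb E\,\bar p_{i_b}(R_t)=\frac1b\,\mathbb E\sum_{j=1}^b\bar p_{i_j}\big(\{i_l:l\ne j\}\big).$$

An index drawn more than once contributes zero to the sum. An index $i$ drawn exactly once contributes $\bar p_i(S_t\setminus\{i\})$. Thus (4) yields

$$\mathbb E\langle x^t,q^t\rangle\le\frac\kappa b\,\mathbb E\,\Psi(S_t).\tag{8}$$

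Let $O$ be an optimal design. By (5) and $R_t\subseteq S_t$,

$$\mathbb E\sum_{i\in O}q_i^t\ge\mathrm{OPT}-\mathbb E\,\Psi(S_t).\tag{9}$$

Write $\bar\Psi=T^{-1}\sum_t\mathbb E\,\Psi(S_t)$. Sum (7) over the $r_s$ elements of $O$, take expectations, and apply (8) and (9):

$$\frac{\kappa r_s}{b}\,\bar\Psi\ge(1-\eta)(\mathrm{OPT}-\bar\Psi)-\frac{r_sG\log d_s}{\eta T}.$$

Since $\mathbb E\,\Psi(\hat S)\ge\bar\Psi\ge0$, this implies (6).

In cases (a) and (b), Lemma 1 shows that $G$ bounds the scores. In case (a) we also have $G\le\kappa\,\mathrm{OPT}$. The stated values of $T$ therefore make the last term in the bracket of (6) at most $\varepsilon\,\mathrm{OPT}/2$. ∎

### 4.3. Surrogate errors, MAP points, and correlated noise

Let $J_S$ stack the matrices $J_i$, $i\in S$, supplied to the algorithm, for example DINO Jacobians at a prior sample. Let $J_S^{\rm MAP}$ be the exact whitened Jacobian at the MAP point for the design $S$, defined on the same probability space. Write $\Psi^{\rm MAP}$ for the A-criterion computed from $J_S^{\rm MAP}$, and $\mathrm{OPT}^{\rm MAP}$ for its optimum.

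**Corollary 1.** *Suppose that $\mathbb E\|J_S^{\rm MAP}-J_S\|_F^2\le\varepsilon_J^2$ whenever $|S|=r_s$. For $\phi=\phi_A$ and $b=r_s$, in either case of Theorem 1,*

$$\big(\mathbb E\,\Psi^{\rm MAP}(\hat S)\big)^{1/2}\ge\Big(\frac{1-\varepsilon}{2}\,\mathrm{OPT}^{\rm MAP}\Big)^{1/2}-2\varepsilon_J.$$

*Proof.* The map $\sigma\mapsto\phi_A(\sigma^2)^{1/2}$ is 1-Lipschitz. By Mirsky's inequality, the vector of singular values is 1-Lipschitz with respect to the Frobenius norm. Hence $|\Psi^{\rm MAP}(S)^{1/2}-\Psi(S)^{1/2}|\le\varepsilon_J$. Apply this to $\hat S$ and to a maximizer of $\Psi^{\rm MAP}$, and use Theorem 1 and Minkowski's inequality. ∎

**Remark 2.** Suppose that the noise is correlated, with $D/c\preceq\Gamma_{\rm noise}\preceq D$ for a diagonal matrix $D$. Each Hessian then lies between the Hessian computed with $D$ and $c$ times that matrix. Since $\phi(cx)\le c\,\phi(x)$ for $c\ge1$, running Algorithm 1 with $D$ loses at most a further factor $c$.

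## 5. Hardness analysis

**Theorem 2.** *Let $\phi$ be continuous and nondecreasing, with $\phi(0)=0$ and $\lim_{x\to\infty}\phi(x)=1$. For all $\beta,\varepsilon>0$, there are constants $d_m$, $L_0$, and $\Psi_0>0$ with the following property. For finite instances with scalar sensors whose rows are integer vectors in $[-L_0,L_0]^{d_m}$, it is NP-hard to distinguish between these cases:*

- *Some design with $r_s$ sensors has $\Psi(S)\ge\Psi_0$.*
- *Every design with at most $\beta r_s$ sensors has $\Psi(S)\le\big(\frac{\beta}{1+\beta}+\varepsilon\big)\Psi_0$.*

The proof enlarges the example of Proposition 1. Most sensors have a very large component in a shared space and a smaller component in a private direction. A private direction adds to the criterion only when the large components can be cancelled against each other. We arrange that such cancellation requires consistent labels in a label cover instance.

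### 5.1. Label cover and generic tensors

A label cover instance consists of a biregular bipartite graph with sides $U$ and $V$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\pi_{uv}:\Sigma_V\to\Sigma_U$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$. We use the following consequence of the PCP theorem and parallel repetition [20, 21, 16].

> For every $\delta>0$ there are alphabets, depending only on $\delta$, for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta$ of them.

We may assume $|V|\ge2$. The next lemma provides the large components of the rows.

**Lemma 2.** *Fix positive integers $\Delta,h,\ell$ and a finite set $\Sigma$. There are vectors $x_1,\dots,x_\ell\in\mathbb Z^h$ and $y_a\in\mathbb Z^h$, $a\in\Sigma$, with the following property.*

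*Partition $\{1,\dots,\ell\}$ into heavy, medium, and light indices. Give the medium and light indices pairwise disjoint sets $A_j\subseteq\Sigma$, with $|A_j|\le\Delta$ for light $j$, such that*

$$h\cdot\#\{\text{heavy indices}\}+\sum_{j\text{ not heavy}}|A_j|\le h^2-\Delta h.\tag{10}$$

*Let $X_0$ be the span of the spaces $x_j\otimes\mathbb R^h$ for heavy $j$ and the vectors $x_j\otimes y_a$ for medium $j$ and $a\in A_j$. Then the vectors $x_j\otimes y_a$, for light $j$ and $a\in A_j$, are linearly independent modulo $X_0$.*

*Proof.* Consider the finite family of all $x_j\otimes y_a$ and all $x_j\otimes e_n$. Each subfamily attains its largest possible rank outside the zero set of a nonzero polynomial in $(x,y)$. Choose an integer point at which all these ranks are largest.

Fix a partition and sets $A_j$ as in the statement. Consider the subfamily consisting of the generators of $X_0$ and the light vectors. It suffices to exhibit some point at which its rank is $\dim X_0+\sum_{j\text{ light}}|A_j|$.

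Start from the chosen point. For one light index $j$ at a time, we reassign $x_j$ and $y_a$, $a\in A_j$. By disjointness, these variables occur neither in the generators of $X_0$ nor in the vectors of another light index.

Let $X$ be the span of $X_0$ and the light vectors already treated. By (10), $X$ has codimension at least $\Delta h$. The $h$ spaces $e_n\otimes\mathbb R^h$ span $\mathbb R^{h^2}$, so one of them has an image of dimension at least $\Delta$ modulo $X$. Set $x_j=e_n$ for this $n$. We can then choose $y_a$, $a\in A_j$, so that the vectors $x_j\otimes y_a$ are independent modulo $X$. After all light indices are treated, the rank is as required. ∎

### 5.2. Hardness of bounded criteria

*Proof of Theorem 2.* **Parameters.** Let $\Delta$ be a large integer, and put

$$h=\Delta^3,\qquad \ell=\Big\lfloor\frac{h^2-2\Delta^5}{\beta}\Big\rfloor,\qquad \delta=\frac1{\Delta\ell^2h^2}.$$

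We take $\Delta$ large enough that $2^\ell\ge h^4$ and $\ell^22^{1-\ell}\le1/\Delta$. Take a label cover instance for this $\delta$, and the vectors of Lemma 2 for $\Sigma=\Sigma_U$. The integer $L$ is chosen last. The parameter space is $\mathbb R^{h^2}\oplus\mathbb R^\ell$.

**Linearization points.** Let $W=V^\ell$. The points are the outcomes of the following experiment. Choose $u\in U$ uniformly. Then, independently for each *slot* $j=1,\dots,\ell$, choose

- a uniform neighbor $v_j$ of $u$,
- a uniform position $k_j\in\{1,\dots,\ell\}$,
- a uniform tuple $w_j\in W$ subject to $w_j(k_j)=v_j$.

There are polynomially many outcomes. By biregularity they are equally likely, and each $w_j$ is uniform on $W$. Each $w_j$ has $\ell-1$ freely chosen coordinates, so the tuples fail to be distinct with probability at most $\ell^22^{1-\ell}\le1/\Delta$.

**Sensors.** There are $h^2$ *background sensors*, with rows $(Le_n,0)$ at every point. There is also a *label sensor* $(w,\sigma)$ for each $w\in W$ and $\sigma\in\Sigma_V^\ell$. If the tuples $w_1,\dots,w_\ell$ are distinct and $w=w_j$, its row is

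$$\big(L^3\,x_j\otimes y_a,\;Le_j\big),\qquad a=\pi_{uv_j}(\sigma(k_j)).\tag{11}$$

Otherwise its row is zero. The budget is $r_s=|W|+h^2$.

**Satisfiable instances.** Fix a labeling that satisfies all edges. Select the background sensors and, for each $w$, the sensor $(w,\sigma)$ in which $\sigma$ lists the labels of the entries of $w$.

At a point with distinct tuples, the design has one row (11) for each slot, and $a$ is the label of $u$ in all of them. Combine the background rows with coefficients $\alpha\in\mathbb R^{h^2}$, and these $\ell$ rows with coefficients $\alpha'\in\mathbb R^\ell$ such that $\sum_j\alpha_j'x_j=0$. The result is $L(\alpha,\alpha')$. Such coefficient vectors form a space of dimension at least $h^2+\ell-h$. By the min–max principle, $H_S$ has at least that many eigenvalues of size at least $L^2$. Therefore

$$\Psi(S)\ge\Psi_0:=(1-1/\Delta)(h^2+\ell-h)\,\phi(L^2).\tag{12}$$

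**Instances of value at most $\delta$.** Let $|S|\le\beta r_s$, and let $\deg(w)$ count the sensors $(w,\sigma)$ in $S$. Since $|W|\ge h^4$, a uniform $w\in W$ satisfies

$$\ell\,\mathbb E\deg(w)\le\beta\ell\,(1+h^{-2})\le h^2-2\Delta^5+1.\tag{13}$$

Call slot $j$ light if $\deg(w_j)\le\Delta$, heavy if $\deg(w_j)\ge h$, and medium otherwise. By (13) and Markov's inequality, the expected number of slots that are not light is at most $h^2/\Delta$. Put

$$A_j=\{\pi_{uv_j}(\sigma(k_j)):(w_j,\sigma)\in S\}.$$

We show that Lemma 2 applies at most points, and then bound the criterion at those points.

*Step 1: disjointness.* Define a random labeling as follows. For $v\in V$, choose a uniform position $k$ and a uniform tuple $w$ with $w(k)=v$. Choose one of the sensors $(w,\sigma)\in S$ uniformly and label $v$ by $\sigma(k)$. If there is no such sensor, use any label. For $u\in U$, choose a uniform neighbor $v'$, run an independent copy of this procedure for $v'$, and apply $\pi_{uv'}$ to the result.

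For a uniform edge $uv$, the two triples (vertex, position, tuple) involved are distributed as two slots. If neither slot is heavy and their sets $A_j$ intersect, the edge is satisfied with conditional probability at least $h^{-2}$. For a given pair of slots, this situation therefore has probability at most $h^2\delta$. Hence the sets $A_j$ of the non-heavy slots are pairwise disjoint, except with probability at most $\ell^2h^2\delta=1/\Delta$.

*Step 2: the dimension bound.* Put $d(w)=\min(\deg(w),h)$ and $D=\sum_jd(w_j)$. The left side of (10) is at most $D$.

Let $d_k(v)=\mathbb E[d(w)\mid w(k)=v]$. The functions $d_k(w(k))-\mathbb Ed$ are the projections of $d$ onto mutually orthogonal subspaces of mean-zero functions. Thus $\sum_k\operatorname{Var}d_k\le\operatorname{Var}d$.

The conditional mean $\mathbb E[d(w_j)\mid u]$ is the average of $d_k(v)$ over positions $k$ and neighbors $v$ of $u$. By Jensen's inequality, its variance is at most $\ell^{-1}\operatorname{Var}d$. The slots are independent and identically distributed given $u$. The law of total variance and (13) now give

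$$\operatorname{Var}D\le\ell\operatorname{Var}d+\ell^2\cdot\frac{\operatorname{Var}d}{\ell}\le2\ell h\,\mathbb Ed\le2h^3=2\Delta^9.$$

By Chebyshev's inequality, except with probability at most $2/\Delta$,

$$D\le\mathbb ED+\Delta^5\le h^2-\Delta^5+1\le h^2-\Delta h.$$

*Step 3: small eigenvalues.* Call a point *regular* if its tuples are distinct and the conclusions of Steps 1 and 2 hold. A point is regular with probability at least $1-4/\Delta$.

At a regular point, Lemma 2 provides for each light slot $j$ a vector $z_j\perp X_0$ such that

$$\langle z_j,\,x_l\otimes y_a\rangle=\mathbf 1_{\{l=j\}}\qquad\text{for every slot }l\text{ and every }a\in A_l.$$

There are only finitely many partitions and families $(A_j)$. We may therefore assume that $\sum_j\|z_j\|^2\le C$, with $C$ independent of $L$, of $S$, and of the label cover instance.

Consider the vectors

$$\theta=\sum_{j\text{ light}}\alpha_j\,(-L^{-2}z_j,\;e_j).$$

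Every selected row (11) is orthogonal to $\theta$. Only the background rows contribute to the quadratic form, so

$$\theta^TH_S\,\theta\le L^{-2}\Big\|\sum_j\alpha_jz_j\Big\|^2\le CL^{-2}\|\theta\|^2.$$

Thus $H_S$ has at least as many eigenvalues in $[0,CL^{-2}]$ as there are light slots. Since $\phi\le1$, at a regular point

$$\operatorname{tr}\phi(H_S)\le h^2+\#\{\text{slots that are not light}\}+\ell\,\phi(CL^{-2}).$$

At every other point, $\operatorname{tr}\phi(H_S)\le h^2+\ell$. Averaging gives

$$\Psi(S)\le h^2+\frac{h^2+4\ell}{\Delta}+\ell\,\phi(CL^{-2}).\tag{14}$$

**The gap.** As $L\to\infty$, the ratio of the right side of (14) to $\Psi_0$ tends to

$$\frac{h^2+(h^2+4\ell)/\Delta}{(1-1/\Delta)(h^2+\ell-h)}.$$

As $\Delta\to\infty$ we have $\ell/h^2\to1/\beta$, so this expression tends to $\beta/(1+\beta)$. Fix $\Delta$ and then $L$ sufficiently large. Neither depends on the label cover instance, so the reduction takes polynomial time. ∎

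**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix an integer $\beta\ge1$. Consider randomized polynomial-time algorithms that select at most $\beta r_s$ sensors on finite instances of the A-criterion. The supremum of their guaranteed ratios $\mathbb E\,\Psi(\hat S)/\mathrm{OPT}$ equals $\beta/(1+\beta)$.*

*Proof.* Theorem 1 with $\kappa=1$ and $b=\beta r_s$ gives every smaller ratio. Suppose that an algorithm guarantees $\beta/(1+\beta)+2\varepsilon$. Since $\Psi\le d_m$, in the first case of Theorem 2 its output exceeds $(\beta/(1+\beta)+\varepsilon)\Psi_0$ with probability at least $\varepsilon\Psi_0/d_m$. In the second case this never happens. Repeating the algorithm would distinguish the two cases. ∎

**Remark 3.** Any Jacobians prescribed at finitely many distinct points are realized by a smooth forward map. Alternatively, the block-diagonal matrices $\bigoplus_m H_i(m)$ define a single linear model with vector-valued sensors, so the same threshold holds for such models. Theorem 2 makes no claim about a single linear model with scalar sensors.

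### 5.3. The other two optimality criteria

For the D-criterion, the threshold $1-1/e$ follows from known results. By submodularity, greedy selection of $\beta r_s$ sensors attains $1-e^{-\beta}$ [4, 5]. Conversely, take a maximum coverage instance with elements as points and sets as sensors. Let $d_m=1$, with $H_i(m)=L$ if set $i$ contains $m$ and $H_i(m)=0$ otherwise. Then $\Psi(S)$ is the covered fraction multiplied by a number between $\log(1+L)$ and $\log(1+r_sL)$. Taking $L$ to be a large power of $r_s$ transfers the hardness result of [16].

The information gain criterion of [1] is the sum of a MAP term and a spectral term with

$$\chi(x)=\log(1+x)-\frac{x}{1+x}.$$

If the MAP point is replaced by a design-independent point, only the spectral term varies with the design. The function $\chi$ is not concave, and we show that this matters.

The Small Set Expansion Hypothesis [22] asserts that for every $\eta>0$ there is $\delta>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices with random walk matrix $P$, and $k=\delta n$, decide whether some $k$-set has $\mathbf 1_S^TP\mathbf 1_S\ge(1-\eta)k$ or every $k$-set has $\mathbf 1_S^TP\mathbf 1_S\le\eta k$. The reduction below is similar to one for sparse principal component analysis [23].

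**Proposition 2.** *Under this hypothesis, approximating (1) with $\phi=\chi$ within any constant factor is NP-hard on finite instances.*

*Proof.* Use the vertices both as points and as sensors. Take $d_m=1$, $H_i(v)=P_{vi}$, and $r_s=k\ge2$. On $[0,1]$ we have $x^2/8\le\chi(x)\le x^2/2$. Hence $n\Psi(S)$ lies between $\|P\mathbf 1_S\|^2/8$ and $\|P\mathbf 1_S\|^2/2$.

In the first case, the Cauchy–Schwarz inequality gives a $k$-set with $\|P\mathbf 1_S\|^2\ge(1-\eta)^2k$.

In the second case, fix a $k$-set $S$. Put $\tau=\eta^{1/3}$ and $X=S\cup\{v:(P\mathbf 1_S)_v>\tau\}$, so that $|X|\le2k/\tau$. A uniform $k$-subset of $X$ contains any given pair of its vertices with probability at least $\tau^2/8$. It follows that $\mathbf 1_X^TP\mathbf 1_X\le8\eta k/\tau^2$, and

$$\|P\mathbf 1_S\|^2\le\tau k+\mathbf 1_X^TP\mathbf 1_X\le9\eta^{1/3}k.$$

The gap between the two cases is unbounded as $\eta\to0$. ∎

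## 6. Conclusion

For independent sensor noise and design-independent linearization points, the approximation threshold of the prior-whitened A-criterion is $1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $\beta$ times the budget it is $\beta/(1+\beta)$. Reweighting by leverage scores approaches these ratios at every noise level, whereas swapping can lose a factor of almost $r_s$.

These are worst-case results, and they do not contradict the good behavior of swapping in the experiments of [1]. They do not cover the trace of the unwhitened posterior covariance. They reach design-dependent MAP points only through Corollary 1. For bounded concave criteria that are not operator monotone, our bounds leave a gap between $1/3$ and $1/2$.
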